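# Approximation thresholds of Schatten $p$-quasi-norm minimization for Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Schatten $p$-quasi-norm minimization is used to compute low-rank solutions of linear matrix equations, but in general its algorithms are only known to reach critical points. We determine the order of the smallest relative error achievable in polynomial time for well-conditioned Sylvester equations. Let $p\in[0,1)$ and $\kappa\in(1,5/4]$ be rational, where $p=0$ stands for the rank. Suppose that the coefficients are symmetric positive definite and the Sylvester operator has condition number at most $\kappa$. We give a thresholding method with approximation ratio $1+O((1-p)^2(\kappa-1)^2)$. Unless P = NP, no polynomial-time method has ratio $1+c(1-p)^2(\kappa-1)^2$, even for Lyapunov equations. Both constants are absolute. Under the same assumption, there is no polynomial-time approximation scheme for the minimal residual solution of prescribed rank of a Lyapunov equation. For $p>0$, the same holds for periodic image deblurring with any fixed nonnegative kernel that has at least two nonzero entries.

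**Mathematics Subject Classification** 15A24 · 65F55 · 68Q17 · 90C26

## 1 Introduction

A low-rank approximate solution of a linear matrix equation $\mathcal A(X)=C$ can be sought by solving

$$\min_{X\in\mathbb R^{m\times n}}\ \mathcal P(X):=\|X\|_{*,p}^p+\frac\lambda2\|\mathcal A(X)-C\|_F^2,\tag{1}$$

where $\lambda>0$, $0\le p<1$ and $\|X\|_{*,p}^p=\sum_i\sigma_i(X)^p$. We set $0^0=0$, so that $p=0$ gives the rank. Two basic examples are the blurring operator and the Sylvester operator

$$\mathcal A(X)=AX+XB.\tag{2}$$

Low-rank solutions for (2), and in particular for the Lyapunov case $B=A^\top$, have been studied extensively; see, e.g., [17, 18].

For $0<p<1$, Zeng [20] bounded the nonzero singular values of local minimizers of (1) away from zero and derived a proximal linearization method from this bound. If the iterates eventually have distinct nonzero singular values, the method converges to a critical point. It performs well in experiments on Sylvester equations and deblurring. See [15] for a recent proximal gradient approach. It is natural to ask how far a guarantee of criticality can be improved for these structured operators. Can some efficient method come arbitrarily close to the global minimum?

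Several neighboring problems are tractable. For $p=1$ the problem is convex. If $\mathcal A$ has condition number $\kappa=1$, one singular value thresholding solves (1) [12]. For $\kappa>1$, thresholding $\mathcal A^{-1}(C)$ gives a value within a factor $\kappa^2$ of the minimum. For $\mathcal A(X)=AXB$, the rank-constrained problem has a closed-form solution [7, 19].

The known negative results use operators with no such structure. This is the case for the hardness of $\ell_2$-$\ell_p$ minimization [4, 5] and of weighted low-rank approximation [8]. In eigenvector bases, the operator (2) with symmetric coefficients multiplies the entries of $X$ by the weights $a_i+b_j$, which form a matrix of rank at most two. For low-rank weights there are approximation schemes whose running time is exponential in the target rank [14].

We show that the best relative error attainable in polynomial time has order

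$$(1-p)^2(\kappa-1)^2$$

for the operator (2) with symmetric positive definite coefficients and $1<\kappa\le5/4$, unless P = NP. Theorem 2.1 gives the lower bound, which also excludes an approximation scheme for every larger $\kappa$. Theorem 4.2 gives the matching upper bound. The constants do not depend on $p$, $\kappa$ or the dimensions.

Both bounds come from the gap between zero and the nonzero singular values. When $\mathcal A$ is the identity and $C$ is the multiple of $I$ at which thresholding jumps, every orthogonal projector, suitably scaled, minimizes (1). A Lyapunov perturbation breaks this tie at second order and leaves the problem of maximizing $\|PEP\|_F^2+\operatorname{tr}(PK)$ over projectors $P$. The algorithm uses the complementary fact that the first-order effect of the perturbation can be computed without breaking the tie.

General quadratic optimization over projectors has no fully polynomial approximation scheme unless P = NP [11]. The unbalanced Procrustes problem, a structured relative, was recently proved NP-hard, with no approximation gap [16]. We need a gap proportional to the dimension for one special quadratic. We obtain it from second-order perturbation, in the spirit of the gadgets of [10], and from quantum expanders. The use of property (T) to produce mutually separated expanders is described by Pisier [13, Remark 1.6], and quantum expanders occur in a hardness proof in [3].

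Section 2 proves the lower bound. Section 3 presents the algorithm and Sect. 4 analyzes it. Section 5 treats rank constraints and deblurring, and Sect. 6 concludes. The expanders are constructed in the Appendix.

### Notation

The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $[X,Y]=XY-YX$. Norms and condition numbers of operators refer to the Frobenius norm. All projectors are orthogonal. For $f:[0,\infty)\to\mathbb R$ with $f(0)=0$, the matrix $f(Y)$ is obtained by applying $f$ to the singular values in an SVD of $Y$. Constants in $O(\cdot)$ are absolute.

The parameters $p$ and $\kappa$ are fixed rational numbers, and the input data are rational. An algorithm has *ratio* $\rho$ if the value of its output is always at most $\rho$ times the minimum. We put

$$\mu=\frac1{1-p},\qquad \zeta=\frac{1+\mu}2,\qquad \mathcal F(X)=\mu\|X\|_{*,p}^p+\|\mathcal A(X)-C\|_F^2 .$$

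Thus $1\le\zeta\le\mu$, and $\mathcal F=\mu\mathcal P$ when $\lambda=2(1-p)$.

## 2 Lower bound of approximation ratios

**Theorem 2.1** *There is an absolute constant $c>0$ with the following property. Let $p\in[0,1)$ and $\kappa>1$, and assume* P ≠ NP.

1. *No polynomial-time algorithm for (1) has ratio $1+c(1-p)^2\min\{\kappa-1,1\}^2$ on the operators $\mathcal A(X)=AX+XA$ of condition number at most $\kappa$. This holds even if $A$ is diagonal and positive definite with at most 16 distinct eigenvalues, and $C$ is symmetric positive definite.*
2. *If $p>0$, no such algorithm has ratio $1+cp(1-p)^2\min\{\kappa-1,p\}^2$ on the operators $\mathcal A(X)=AX$ of condition number at most $\kappa$.*

The instances for part 2 will be used for deblurring. The proof occupies the rest of this section.

### 2.1 The scalar problem

Define $h(x)=\mu x^p+x^2-2\zeta x$ for $x\ge0$. The thresholding rule below is well known [12]. We need its estimates to be uniform in $p$.

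**Lemma 2.2**

1. *We have $h(x)\ge x/6$ on $[0,1/2]$ and $h(x)\ge(x-1)^2/4$ on $[1/2,\infty)$. Moreover, $h(1+s)=(1-p/2)s^2+O(|s|^3)$ for $s\ge-1/2$.*
2. *For $y\ge0$, the minimizers of $\mu x^p+(x-y)^2$ over $x\ge0$ are $0$ if $y<\zeta$, both $0$ and $1$ if $y=\zeta$, and a single point $\mathrm{th}(y)$ if $y>\zeta$. With $\mathrm{th}(\zeta):=1$, the function $\mathrm{th}$ is 2-Lipschitz on $[\zeta,\infty)$. The minimum value is at least $\min\{y,\zeta\}^2$.*

***Proof*** For $x>0$ we have $\mu(x^{p-1}-1)\ge-\ln x$, so $h(x)\ge x(x-1-\ln x)$. The factor $x-1-\ln x$ is at least $1/6$ on $(0,1/2]$, at least $(x-1)^2/2$ on $[1/2,1]$, and at least $(x-1)^2/(2x)$ on $[1,\infty)$. Also $h(1)=h'(1)=0$, $h''(x)=2-px^{p-2}$, and $|h'''|\le8$ on $[1/2,\infty)$. This proves part 1.

The function in part 2 equals $y^2+h(x)-2(y-\zeta)x$, which settles the case $y\le\zeta$. If $y>\zeta$, every $x<1$ is worse than $x=1$. On $[1,\infty)$ we have $1\le h''\le2$, so the minimizer is the unique solution of $h'(x)=2(y-\zeta)$ there, and it is 2-Lipschitz in $y$. Replacing $(x,y)$ by $(\zeta x/y,\zeta)$ does not increase the objective, so the minimum is at least $\zeta^2$. □

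### 2.2 A second-order expansion

For symmetric $E,K\in\mathbb R^{n\times n}$, define

$$Q(E,K)=\max_P\ \|PEP\|_F^2+\operatorname{tr}(PK),$$

where $P$ ranges over the projectors of all ranks. Given $\beta\in\{0,1\}$ and a small $\varepsilon>0$, set

$$\gamma=\frac{4\beta+2p}{2-p},\qquad K'=\gamma K+\Big(1+\beta-\frac{1-\beta}\zeta\Big)E^2,$$

and consider the instance

$$\mathcal A(X)=X+\varepsilon(EX+\beta XE),\qquad C=\mathcal A^{-1}\Big(\zeta I+\varepsilon(1+\beta)E+\frac{\varepsilon^2}2K'\Big).\tag{3}$$

**Lemma 2.3** *There is an absolute constant $\varepsilon_0>0$ such that, if $\|E\|_2\le1$, $\|K\|_2\le2$ and $0<\varepsilon\le\varepsilon_0$, then the instance (3) satisfies*

$$\min\mathcal F=\|C\|_F^2-\gamma\varepsilon^2Q(E,K)+O(\varepsilon^3n).$$

***Proof*** Since $\mathcal A$ is self-adjoint, $\mathcal F(X)-\|C\|_F^2=\Phi(X)+2\varepsilon q(X)+\varepsilon^2r(X)$, where

$$\begin{aligned}
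\Phi(X)&=\mu\|X\|_{*,p}^p+\|X\|_F^2-2\zeta\operatorname{tr}X,\\
q(X)&=\operatorname{tr}\big(E(XX^\top+\beta X^\top X-(1+\beta)X)\big),\\
r(X)&=\|EX+\beta XE\|_F^2-\operatorname{tr}(K'X).
\end{aligned}$$

Consider a representation $X=\sum_{k=1}^n\sigma_k\boldsymbol u_k\boldsymbol v_k^\top$ in which $\sigma_k\ge0$, the $\boldsymbol u_k$ are orthonormal, the $\boldsymbol v_k$ are unit vectors, and

$$\sigma_k\sigma_l(\boldsymbol v_k^\top\boldsymbol v_l)(\boldsymbol u_k^\top E\boldsymbol u_l)=0\quad\text{for }k\ne l.\tag{4}$$

An SVD is one such representation. Put

$$\boldsymbol w_k=\boldsymbol u_k-\boldsymbol v_k,\quad e_k=\boldsymbol u_k^\top E\boldsymbol u_k,\quad \boldsymbol g_k=E\boldsymbol u_k-e_k\boldsymbol u_k,\quad \phi_k=h(\sigma_k)+\zeta\sigma_k\|\boldsymbol w_k\|_2^2 .$$

Since $\sigma_k^2=\boldsymbol u_k^\top XX^\top\boldsymbol u_k$, concavity gives $\|X\|_{*,p}^p\le\sum_k\sigma_k^p$; for $p=0$ this is the obvious rank bound. Hence $\Phi(X)\le\sum_k\phi_k$, with equality for an SVD. By (4), $q(X)=\sum_kq_k$, where

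$$q_k=\sigma_k^2(e_k+\beta\boldsymbol v_k^\top E\boldsymbol v_k)-(1+\beta)\sigma_k\boldsymbol u_k^\top E\boldsymbol v_k .$$

Let $\mathscr I=\{k:\sigma_k\ge1/2\}$, $s_k=\sigma_k-1$ and $P=\sum_{k\in\mathscr I}\boldsymbol u_k\boldsymbol u_k^\top$. For $k\notin\mathscr I$, Lemma 2.2 gives $\sigma_k\le6\phi_k$, so $q_k=O(\phi_k)$. For $k\in\mathscr I$, it gives

$$s_k^2+\zeta\|\boldsymbol w_k\|_2^2\le4\phi_k,\qquad \phi_k=(1-p/2)s_k^2+\zeta\|\boldsymbol w_k\|_2^2+O(\phi_k^{3/2}).\tag{5}$$

For these $k$, expand $q_k$ in $s_k$ and $\boldsymbol w_k$, using $\|\boldsymbol w_k\|_2\le2$ and $\boldsymbol u_k^\top\boldsymbol w_k=\|\boldsymbol w_k\|_2^2/2$. The result is

$$q_k=\ell_k+O(\phi_k),\qquad \ell_k:=(1+\beta)e_ks_k+(1-\beta)\boldsymbol g_k^\top\boldsymbol w_k .$$

The same bounds give $\|X-P\|_F^2=O(\sum_k\phi_k)$. Therefore

$$r(X)-r(P)=O\big(\sqrt n\|X-P\|_F+\|X-P\|_F^2\big)=O\Big(\varepsilon n+\varepsilon^{-1}\sum_k\phi_k\Big).$$

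Collecting terms, we obtain

$$\mathcal F(X)-\|C\|_F^2\le\sum_k(1+O(\varepsilon))\phi_k+2\varepsilon\sum_{k\in\mathscr I}\ell_k+\varepsilon^2r(P)+O(\varepsilon^3n),\tag{6}$$

with equality for an SVD.

The unconstrained minimum of $(1-p/2)s_k^2+\zeta\|\boldsymbol w_k\|_2^2+2\varepsilon\ell_k$ over $s_k$ and $\boldsymbol w_k$ is $-\varepsilon^2m_k$, where

$$m_k=\frac{2(1+\beta)^2}{2-p}e_k^2+\frac{1-\beta}\zeta\|\boldsymbol g_k\|_2^2=(\gamma+2\beta)e_k^2+\frac{1-\beta}\zeta\boldsymbol u_k^\top E^2\boldsymbol u_k .$$

By the definition of $K'$,

$$r(P)=2\beta\|PEP\|_F^2+\frac{1-\beta}\zeta\operatorname{tr}(PE^2)-\gamma\operatorname{tr}(PK).$$

Since $\sum_{k\in\mathscr I}e_k^2\le\|PEP\|_F^2$, it follows that

$$r(P)-\sum_{k\in\mathscr I}m_k\ge-\gamma\big(\|PEP\|_F^2+\operatorname{tr}(PK)\big),\tag{7}$$

with equality if the $\boldsymbol u_k$ diagonalize $PEP$.

For the lower bound, apply (6) to an SVD of an arbitrary $X$. For small $\varepsilon_0$, the terms with $k\notin\mathscr I$ are nonnegative. Since $\ell_k=O(\sqrt{\phi_k})$, the contribution of $k\in\mathscr I$ is also nonnegative unless $\phi_k=O(\varepsilon^2)$. By (5), this contribution is in either case at least $-\varepsilon^2m_k-O(\varepsilon^3)$. Now use (7).

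For the upper bound, let $P$ attain $Q(E,K)$, and let the $\boldsymbol u_k$ diagonalize both $P$ and $PEP$. Set $\sigma_k=0$ if $P\boldsymbol u_k=0$. Otherwise set $s_k=-2\varepsilon(1+\beta)e_k/(2-p)$, and obtain $\boldsymbol v_k$ by normalizing $\boldsymbol u_k+\varepsilon(1-\beta)\boldsymbol g_k/\zeta$. Then (4) holds. For $k\in\mathscr I$ we have $\boldsymbol w_k=-\varepsilon(1-\beta)\boldsymbol g_k/\zeta+O(\varepsilon^2/\zeta^2)$, so the contribution of $k$ to (6) is $-\varepsilon^2m_k+O(\varepsilon^3)$. Equality holds in (7), and the lemma follows. □

### 2.3 Hardness of the problem over projectors

**Theorem 2.4** *There is an absolute constant $\eta>0$ for which the following problem is NP-hard. The input is a diagonal $n\times n$ matrix $E$ with diagonal entries in $\{0,\frac1{15},\dots,1\}$, a symmetric matrix $K$ with $\|K\|_2\le2$, and a number $b$. The task is to distinguish $Q(E,K)\ge b+\eta n$ from $Q(E,K)\le b$.*

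We reduce from the maximum cut problem. Let $\mathscr G$ be a graph with $\nu$ vertices and maximum degree three, and let $\mathrm{mc}(\mathscr G)$ be the size of its largest cut. By [2], there is a constant $\eta_0>0$ such that, given $\mathscr G$ and $b_0$, it is NP-hard to distinguish $\mathrm{mc}(\mathscr G)\ge b_0+\eta_0\nu$ from $\mathrm{mc}(\mathscr G)\le b_0$. We may assume that $\eta_0$ is rational and that $\nu$ exceeds any given constant.

The next lemma, proved in the Appendix, lets twelve commutators force a matrix to be nearly diagonal.

**Lemma 2.5** *In time polynomial in $\nu\ge2$, one can construct an integer $d\ge\nu$ and symmetric permutation matrices $U_1,\dots,U_{12}$ of order $N=\nu d$ with the following properties. They commute with $\operatorname{diag}(\boldsymbol x)\otimes I_d$ for every $\boldsymbol x\in\mathbb R^\nu$. For every symmetric $S$ with $\|S\|_2\le1$, there is $\boldsymbol x\in[-1,1]^\nu$ such that*

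$$\|S-\operatorname{diag}(\boldsymbol x)\otimes I_d\|_F\le c_1\Big(\sum_{j=1}^{12}\|[S,U_j]\|_F^2\Big)^{1/2}+2\sqrt\nu,$$

*where $c_1$ is an absolute constant.*

Let $\Pi_j=(I+U_j)/2$, which is a projector. Orient the edges of $\mathscr G$, and let $Z$ be the resulting skew-symmetric adjacency matrix. Let $\boldsymbol a\in\{0,1,2,3\}^\nu$ be a proper vertex coloring, found greedily. For a constant $\alpha\in(0,1]$ to be chosen, define the following matrices of order $n=13N$:

$$E=\frac1{15}\operatorname{diag}\big(\operatorname{diag}(\boldsymbol a)\otimes I_d,\,4I_N,\dots,15I_N\big),\qquad
W=\begin{bmatrix}\alpha Z\otimes I_d&\Pi_1&\cdots&\Pi_{12}\\-\Pi_1&0&\cdots&0\\ \vdots&\vdots&&\vdots\\-\Pi_{12}&0&\cdots&0\end{bmatrix}.$$

Then $W$ is skew-symmetric, $\|W\|_2=O(1)$, and $W_{ij}=0$ whenever $E_{ii}=E_{jj}$. Define

$$R=\max\big\{\|[S,W]\|_F^2:\ S=S^\top,\ \|S\|_2\le1,\ [S,E]=0\big\}.\tag{8}$$

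By convexity, the maximum is attained at some $S=2P_0-I$, where $P_0$ is a projector commuting with $E$.

**Lemma 2.6** *We have*

$$R=8\sum_j\operatorname{tr}\Pi_j+8\alpha^2d\,\mathrm{mc}(\mathscr G)+\alpha^2N\,O(\alpha^2+\nu^{-1/2}).$$

***Proof*** A feasible $S$ has the form $\operatorname{diag}(S_0,\dots,S_{12})$, and

$$\|[S,W]\|_F^2=\alpha^2\|[S_0,Z\otimes I_d]\|_F^2+2\sum_j\|S_0\Pi_j-\Pi_jS_j\|_F^2 .$$

For $S_0=\operatorname{diag}(\boldsymbol x)\otimes I_d$, the first term is $2\alpha^2d\sum_{\{i,l\}}(x_i-x_l)^2$, summed over the edges. By convexity, its maximum over $\boldsymbol x\in[-1,1]^\nu$ is $8\alpha^2d\,\mathrm{mc}(\mathscr G)$. Taking the sign vector of a maximum cut and $S_j=-S_0$ gives the lower bound, with no error term.

For the upper bound, let $\omega^2=\sum_j\|[S_0,U_j]\|_F^2$. By the parallelogram law,

$$\begin{aligned}\|S_0\Pi_j-\Pi_jS_j\|_F^2&\le4\operatorname{tr}\Pi_j-\|S_0\Pi_j+\Pi_jS_j\|_F^2\\&\le4\operatorname{tr}\Pi_j-\|(I-\Pi_j)S_0\Pi_j\|_F^2=4\operatorname{tr}\Pi_j-\tfrac18\|[S_0,U_j]\|_F^2 .\end{aligned}$$

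Since $\|Z\|_2\le3$, the function $S_0\mapsto\|[S_0,Z\otimes I_d]\|_F^2$ is $72\sqrt N$-Lipschitz in the Frobenius norm on the set $\|S_0\|_2\le1$. Lemma 2.5 now gives

$$\|[S,W]\|_F^2\le8\sum_j\operatorname{tr}\Pi_j+8\alpha^2d\,\mathrm{mc}(\mathscr G)+72\alpha^2\sqrt N(c_1\omega+2\sqrt\nu)-\frac{\omega^2}4 .$$

Maximizing over $\omega$ and using $d\ge\nu$ finishes the proof. □

**Lemma 2.7** *For $0<t\le1$, the matrix $K=t[W,E]-E^2$ is symmetric, and $Q(E,K)=t^2R/8+O(t^3n)$.*

***Proof*** Symmetry holds because $W$ is skew-symmetric. For a projector $P$, the map

$$\mathcal D_P(Y):=[P,[P,Y]]=PY(I-P)+(I-P)YP$$

is an orthogonal projection of the matrix space. It fixes $[P,E]$, and $\|\mathcal D_P(Y)\|_F=\|[P,Y]\|_F$. Since $\|[P,E]\|_F^2=2\operatorname{tr}(PE^2)-2\|PEP\|_F^2$, we have

$$\begin{aligned}2\|PEP\|_F^2+2\operatorname{tr}(PK)&=2t\langle[P,E],W\rangle-\|[P,E]\|_F^2\\&=t^2\|[P,W]\|_F^2-\|[P,E]-t\mathcal D_P(W)\|_F^2 .\end{aligned}\tag{9}$$

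Let $P$ maximize (9). The maximum is nonnegative, so $\|[P,E]\|_F\le2t\|W\|_F=O(t\sqrt n)$. Let $P'$ be the block diagonal part of $P$ with respect to the eigenspaces of $E$. Then $\|P-P'\|_F\le15\|[P,E]\|_F$, and $2P'-I$ is feasible in (8). Hence $\|[P,W]\|_F^2\le R/4+O(tn)$, which gives the upper bound.

Conversely, let $2P_0-I$ attain (8), where $P_0$ is a projector. The matrix $[P_0,W]$ is symmetric, and its $(i,j)$ entry vanishes when $E_{ii}=E_{jj}$. Dividing the other entries by $E_{ii}-E_{jj}$ gives a skew-symmetric $Y$ with $[E,Y]=[P_0,W]$. It consists of at most $16^2$ blocks of bounded spectral norm, so $\|Y\|_2=O(1)$.

Put $P=e^{tY}P_0e^{-tY}$. With errors measured in the spectral norm, $P=P_0+t[Y,P_0]+O(t^2)$. The Jacobi identity then gives

$$[P,E]=t[P_0,[E,Y]]+O(t^2)=t\mathcal D_{P_0}(W)+O(t^2)=t\mathcal D_P(W)+O(t^2).$$

For this $P$, the value of (9) is $t^2R/4+O(t^3n)$. □

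***Proof of Theorem 2.4*** Take $t=\alpha^4$. By Lemmas 2.6 and 2.7,

$$Q(E,K)=t^2\Big(\sum_j\operatorname{tr}\Pi_j+\alpha^2d\,\mathrm{mc}(\mathscr G)\Big)+t^2\alpha^2n\,O(\alpha^2+\nu^{-1/2}).$$

Put $\eta=t^2\alpha^2\eta_0/39$. In the two cases of the cut problem, the main terms differ by at least $3\eta n$. Fix a rational $\alpha$ so small that $\|K\|_2\le2$ and the error is at most $\eta n$ for all large $\nu$. The claim follows with $b=t^2(\sum_j\operatorname{tr}\Pi_j+\alpha^2db_0)+\eta n$. □

### 2.4 Proof of Theorem 2.1

Let $(E,K,b)$ be as in Theorem 2.4, and let $\varepsilon_1\le\min\{\varepsilon_0,1/2\}$ be a small rational absolute constant. We use the instance (3) with $\lambda=2(1-p)$.

- For part 1, take $\beta=1$, $\varepsilon=\varepsilon_1\min\{\kappa-1,1\}$ and $A=I/2+\varepsilon E$. Here $\gamma\ge2$.
- For part 2, take $\beta=0$, $\varepsilon=\varepsilon_1\min\{\kappa-1,p\}$ and $A=I+\varepsilon E$. Here $\gamma\ge p$.

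The data are rational and computable in polynomial time. The eigenvalues of $\mathcal A$ lie in $[1,1+2\varepsilon]\subseteq[1,\kappa]$. In part 1, both $A$ and $AC+CA$ are symmetric positive definite, and hence so is $C$.

Put $\Delta=\gamma\varepsilon^2\eta n/3$ and $T=\|C\|_F^2-\gamma\varepsilon^2b$. Since $\varepsilon\le\varepsilon_1\gamma$, the error in Lemma 2.3 is at most $\Delta$ when $\varepsilon_1$ is small enough. It is therefore NP-hard to distinguish

$$\min\mathcal F\le T-2\Delta\qquad\text{from}\qquad\min\mathcal F\ge T-\Delta.\tag{10}$$

On the other hand,

$$\min\mathcal F\le\mathcal F(0)=\|C\|_F^2=O\big(n/(1-p)^2\big).\tag{11}$$

For a small absolute $c$, an algorithm with the ratio in the theorem thus returns $X$ with $\mathcal F(X)\le\min\mathcal F+\Delta/2$. Evaluating $\mathcal F(X)$ to accuracy $\Delta/8$ takes polynomial time and decides (10). □

***Remark 2.8*** For $\beta=1$, the matrix constructed at the end of the proof of Lemma 2.3 is symmetric positive semidefinite. Part 1 therefore remains true if $X$ is required to be symmetric positive semidefinite, as is customary for Lyapunov equations.

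## 3 Algorithm

In this section and the next, we make the following assumption.

**Assumption 3.1** The operator $\mathcal A$ has condition number at most $\kappa\in(1,5/4]$. Either $\mathcal A(X)=AX+XB$ with $A,B$ symmetric positive definite, or $\mathcal A(X)=AXB$ with $A,B$ nonsingular.

Let $s=\big(2(1-p)/(\lambda\|\mathcal A\|_2^2)\big)^{1/(2-p)}$. Replacing $X$, $\mathcal A$ and $C$ by $X/s$, $\mathcal A/\|\mathcal A\|_2$ and $C/(s\|\mathcal A\|_2)$ turns $\mathcal P$ into a positive multiple of $\mathcal F$. So it suffices to minimize $\mathcal F$ when $\|\mathcal A\|_2=1$. We may assume $C\ne0$. Define

$$\delta=1-\kappa^{-2},\qquad\mathcal H=\mathcal I-\mathcal A^*\mathcal A,\qquad G=\mathcal A^*(C),\qquad\mathcal T(X)=G+\mathcal H(X),$$

and write $\mathcal H[X]=\langle X,\mathcal H(X)\rangle$. Then $0\preceq\mathcal H\preceq\delta\mathcal I$ and $\delta\le\min\{9/25,\,2(\kappa-1)\}$. The map $\mathcal T$ is a gradient step. For every fixed $X'$, we have the usual majorization identity

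$$\mathcal F(X)+\mathcal H[X-X']=\mu\|X\|_{*,p}^p+\|X-\mathcal T(X')\|_F^2+\text{const}.\tag{12}$$

Let $\operatorname{prox}(Y)$ be the set of minimizers of $\mu\|X\|_{*,p}^p+\|X-Y\|_F^2$. By von Neumann's trace inequality and its equality case [9, Sect. 7.4], its elements are obtained by applying the rule of Lemma 2.2 to the singular values in an SVD of $Y$. That rule jumps from $0$ to $1$ at $\zeta$. We introduce the continuous functions

$$\psi(y)=\begin{cases}y/(2\zeta),&y\le\zeta,\\ \mathrm{th}(y)-1/2,&y\ge\zeta,\end{cases}\qquad\qquad\chi(y)=\frac12\min\{y/\zeta,1\}.$$

Every scalar minimizer in Lemma 2.2 equals $\psi(y)\pm\chi(y)$. The algorithm iterates with $\psi$, which passes through the midpoint of the jump, and uses the exact rule only in its last step.

**Algorithm 1:** midpoint thresholding for minimizing $\mathcal F$

> **Input**: $\mathcal A$, $C$, $p$, $\delta$, initial value $Y=0$
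>
> **while** $\|\mathcal T(\psi(Y))-Y\|_F>\delta^2\|\chi(Y)\|_F$ **do** $Y\leftarrow\mathcal T(\psi(Y))$
>
> **Output**: any $\hat X\in\operatorname{prox}(Y)$

## 4 Approximation analysis

If $f$ is real-valued and $L$-Lipschitz with $f(0)=0$, then $\|f(Y)-f(Y')\|_F\le L\|Y-Y'\|_F$; see [1]. We apply this with $L=2$ for $\psi$ and $L=1/2$ for $\chi$. The structure of $\mathcal A$ enters only through the next lemma.

**Lemma 4.1** *Suppose that Assumption 3.1 holds. If $X\in\operatorname{prox}(Y)$ and $J=X-\psi(Y)$, then*

$$\|J\|_F=\|\chi(Y)\|_F,\qquad\big|\mathcal H[J]-\mathcal H[\chi(Y)]\big|\le2\delta^2\|\chi(Y)\|_F^2 .$$

***Proof*** We first show that $\mathcal H(X)=H_1X+XH_2+\mathcal E(X)$ with $H_1,H_2$ symmetric and $\|\mathcal E\|_2\le\delta^2$. In the Sylvester case, $\mathcal A(X)=X-A_0X-XB_0$, where $A_0=\|A\|_2I-A$ and $B_0=\|B\|_2I-B$ satisfy $\|A_0\|_2+\|B_0\|_2\le1-1/\kappa\le\delta$. We take $\mathcal E(X)=-2A_0XB_0$. In the product case, $\mathcal A^*\mathcal A(X)=(I-H_1)X(I-H_2)$ with $0\preceq H_i\preceq\delta I$, and we take $\mathcal E(X)=-H_1XH_2$.

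In a common SVD of $X$ and $Y$, the matrices $J$ and $\chi(Y)$ are diagonal and differ only in signs. Hence $JJ^\top=\chi(Y)\chi(Y)^\top$ and $J^\top J=\chi(Y)^\top\chi(Y)$. The quantity

$$\langle J,H_1J+JH_2\rangle=\operatorname{tr}(H_1JJ^\top)+\operatorname{tr}(H_2J^\top J)$$

is thus unchanged when $J$ is replaced by $\chi(Y)$. Only $\mathcal E$ contributes to the difference. □

**Theorem 4.2** *Let $p\in[0,1)$ and suppose that Assumption 3.1 holds. Algorithm 1 stops after $O(\log(1+\zeta+\|G\|_F))$ iterations, and*

$$\mathcal F(\hat X)\le\big(1+O((1-p)^2(\kappa-1)^2)\big)\min\mathcal F .$$

***Proof*** The map $\mathcal T\circ\psi$ is a contraction with factor $2\delta\le0.72$, and it sends $0$ to $G$. The iterates therefore satisfy

$$\|Y_{k+1}-Y_k\|_F\le(2\delta)^k\|G\|_F,\qquad\|Y_{k+1}-G\|_F\le\|Y_k\|_F .$$

It follows that $\|Y_k\|_F\ge\|G\|_F/4$ for $k\ge3$. Since $\|\chi(Y_k)\|_F\ge\frac12\min\{\|Y_k\|_F/\zeta,1\}$, the bound on the number of iterations follows.

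Let $X^*$ minimize $\mathcal F$, and put $Y^*=\mathcal T(X^*)$ and $M=\|\chi(Y^*)\|_F$. Taking $X'=X^*$ in (12) shows that $X^*\in\operatorname{prox}(Y^*)$. Since $Y^*-X^*=\mathcal A^*(C-\mathcal A(X^*))$, Lemma 2.2 gives

$$4\zeta^2M^2=\sum_i\min\{\sigma_i(Y^*),\zeta\}^2\le\mu\|X^*\|_{*,p}^p+\|X^*-Y^*\|_F^2\le\mathcal F(X^*).\tag{13}$$

Let $Y$ be the final iterate, let $y=\|Y^*-Y\|_F$, and set

$$Z=\mathcal T(\psi(Y))-Y,\quad D=X^*-\psi(Y),\quad J^*=X^*-\psi(Y^*),\quad\hat J=\hat X-\psi(Y).$$

The Lipschitz bounds give

$$\|D-J^*\|_F\le2y,\qquad\|\chi(Y)-\chi(Y^*)\|_F\le y/2.\tag{14}$$

Since $Y^*-Y=\mathcal H(D)+Z$, the stopping rule implies $y\le\delta(M+2y)+\delta^2(M+y/2)$. As $\delta\le9/25$, we obtain $y\le7\delta M$. In particular, $D$ and $\hat J$ have norm $O(M)$, and $\|Z\|_F=O(\delta^2M)$.

Now take $X'=\psi(Y)$ in (12). Since $\hat X\in\operatorname{prox}(Y)$,

$$\mathcal F(\hat X)-\mathcal F(X^*)\le\mathcal H[D]-\mathcal H[\hat J]+2\langle Z,D-\hat J\rangle .$$

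The last term is $O(\delta^2M^2)$. Consecutive members of the list

$$\mathcal H[D],\quad\mathcal H[J^*],\quad\mathcal H[\chi(Y^*)],\quad\mathcal H[\chi(Y)],\quad\mathcal H[\hat J]$$

also differ by $O(\delta^2M^2)$. For the first and third differences, this follows from (14) and $\|\mathcal H\|_2\le\delta$. For the second and fourth, it follows from Lemma 4.1. Thus $\mathcal F(\hat X)-\mathcal F(X^*)=O(\delta^2M^2)$. The theorem now follows from (13) and $1/(2\zeta)\le1-p$. □

***Remark 4.3*** The error estimate requires only that the thresholded matrix $Y$ pass the stopping test. In finite precision, run the test with $\delta^2/2$ in place of $\delta^2$. With polynomially many bits, a backward stable SVD is exact for a nearby matrix that passes the original test. Round the output in factored form, so that its rank does not increase. Every $X$ satisfies $\max\{\|X\|_F,\|\mathcal A(X)-C\|_F\}\ge\|C\|_F/2$, so $\log(1/\min\mathcal F)$ is bounded above by a polynomial in the input length. Polynomially many bits therefore make the relative rounding error negligible, and Theorem 4.2 holds in the same model of computation as Theorem 2.1.

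## 5 Applications

### 5.1 Lyapunov equations with a rank constraint

Consider the minimal residual problem

$$\min_{\operatorname{rank}(X)\le r}\|AX+XA-C\|_F.\tag{15}$$

Consider also the subproblem of the proximal linearization method [20, Eq. (16)] at an iterate $X_k$ of rank $r$:

$$\min_{\operatorname{rank}(X)\le r}\ \sum_{j=1}^rp\,\sigma_j(X_k)^{p-1}\sigma_j(X)+\frac\lambda2\|AX+XA-C\|_F^2+\frac\tau2\|X-X_k\|_F^2.\tag{16}$$

Here $p\in(0,1)$ and $\tau>0$ are fixed, while $r$, $\lambda$ and $X_k$ belong to the input.

**Corollary 5.1** *There is an absolute constant $c'>0$ such that the following holds for every $\kappa\in(1,2]$. Unless* P = NP, *neither (15) nor (16) has a polynomial-time algorithm with ratio $1+c'(\kappa-1)^2$, even if $A$ is diagonal and positive definite with condition number at most $\kappa$.*

***Proof*** Take the instances of Theorem 2.1, part 1, for the exponent zero. If an algorithm for (15) has ratio $\rho$, running it for $r=0,\dots,n$ minimizes $\operatorname{rank}(X)+\|\mathcal A(X)-C\|_F^2$ with ratio $\rho^2$. This proves the first claim.

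For (16), let $X_k$ be a diagonal projector of rank $r$, and let $\lambda=n$. A solution $X^{(r)}$ of (15) satisfies $\|X^{(r)}\|_F\le2\|C\|_F=O(\sqrt n)$. The first and last terms of (16) at $X^{(r)}$ are therefore $O((1+\tau)n)$. An algorithm for (16) with ratio $\rho\le2$ thus returns a feasible $X$ with

$$\|\mathcal A(X)-C\|_F^2\le\rho\|\mathcal A(X^{(r)})-C\|_F^2+O(1+\tau).$$

The gap in (10) is a fixed multiple of $n$, so the same argument applies for large $n$. □

The order $(\kappa-1)^2$ is optimal for (15). After diagonalization and scaling, the weights have the form $1+a_i+a_j$ with $0\le a_i\le(\kappa-1)/2$. They are within a factor $1+(\kappa-1)^2/4$ of $(1+a_i)(1+a_j)$, and for these product weights a truncated SVD is optimal [7].

The convergence theorem of [20] needs only approximate critical points of (16), so it is unaffected. Corollary 5.1 shows that these cannot be replaced by global minimizers at polynomial cost.

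### 5.2 Image deblurring

Because the gap in (10) is proportional to the dimension, it survives small perturbations of the operator. This allows the blurring kernel to be fixed in advance.

**Theorem 5.2** *Fix $p\in(0,1)$ and a finitely supported kernel on $\mathbb Z^2$ with nonnegative rational entries, at least two of which are nonzero. Let $\mathcal K$ be periodic convolution with this kernel on square images. There are $\lambda>0$ and $\rho>1$, depending only on $p$ and the kernel, such that (1) with $\mathcal A=\mathcal K$ has no polynomial-time algorithm with ratio $\rho$, unless* P = NP.

***Proof*** Let $f(\omega,\omega')$ be the modulus of the Fourier transform of the kernel. After transposing if necessary, the kernel has two nonzero rows, so $f(\omega,0)<f(0,0)$ for small $\omega\ne0$. By continuity, there are rational $a,\varepsilon>0$ and distinct $\omega_0,\dots,\omega_{15}\in(0,\pi)$ with

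$$f(\omega_j,0)=a(1+\varepsilon j/15),\qquad\varepsilon\le\varepsilon_1p .$$

Take the instance (3) with this $\varepsilon$ and $\beta=0$. Its objective $\mathcal F$ satisfies (10) and (11).

Given $\xi\in(0,1/2)$, choose $\theta>0$ such that the intervals $(\omega_j-\theta,\omega_j+\theta)$ are disjoint subsets of $(0,\pi)$ and

$$|f(\omega,\omega')-f(\omega_j,0)|\le a\xi\quad\text{whenever }|\omega-\omega_j|<\theta,\ |\omega'|<\theta .$$

Choose an image size $m=O(n/\theta)$ such that each of these intervals, and also $(0,\theta)$, contains $n$ multiples of $2\pi/m$. Let $U,V\in\mathbb R^{m\times n}$ each have orthonormal columns that are discrete cosines of distinct such frequencies. The frequencies of $V$ are taken from $(0,\theta)$. If $E_{ii}=j/15$, the frequency of the $i$th column of $U$ is taken from the interval around $\omega_j$.

Write $\mathcal K=\mathcal O|\mathcal K|$, where $\mathcal O$ is a real orthogonal convolution and $|\mathcal K|$ has multiplier $f$. The outer product of the $i$th column of $U$ and a column of $V$ involves four Fourier modes. On each of them, $f/a$ is within $\xi$ of $1+\varepsilon E_{ii}$. Let $\mathcal M$ be obtained from $|\mathcal K|/a$ by resetting the multiplier to $1+\varepsilon E_{ii}$ on all these modes. Then $\mathcal M$ is real and self-adjoint, and

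$$\mathcal M(UYV^\top)=U(I+\varepsilon E)YV^\top,\qquad\big\|a^{-1}|\mathcal K|(X)-\mathcal M(X)\big\|_F\le\xi\|\mathcal M(X)\|_F.\tag{17}$$

Put $\mathcal F'(X)=\mu\|X\|_{*,p}^p+\|\mathcal M(X)-UCV^\top\|_F^2$. The orthogonal projection $X\mapsto UU^\top XVV^\top$ commutes with $\mathcal M$ and does not increase any singular value. Hence $\min\mathcal F'=\min\mathcal F$.

Let the observed image $\tilde C$ be a rational approximation of $a\,\mathcal O(UCV^\top)$ with Frobenius error at most $a\xi\|C\|_F$. It can be computed in polynomial time. Put

$$\tilde{\mathcal F}(X)=\mu\|X\|_{*,p}^p+a^{-2}\|\mathcal K(X)-\tilde C\|_F^2,$$

which is $\mu$ times the objective (1) with $\lambda=2(1-p)/a^2$. By (17) and the triangle inequality,

$$|\tilde{\mathcal F}(X)-\mathcal F'(X)|=O(\xi)\big(\mathcal F'(X)+\|C\|_F^2\big).$$

Consequently $|\min\tilde{\mathcal F}-\min\mathcal F|=O(\xi\|C\|_F^2)$. By (11), this is at most $\Delta/4$ for some $\xi$ depending only on $p$ and the kernel. A gap of $\Delta/2$ remains in (10), and it is at least a fixed fraction of $\min\tilde{\mathcal F}$. We conclude as in Sect. 2.4. □

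In particular, the theorem applies to $p=1/2$ and the floating-point $9\times9$ Gaussian kernel used in [20, Sect. 5.5].

## 6 Conclusion

For Sylvester equations with symmetric positive definite coefficients and condition number at most $\kappa\in(1,5/4]$, the best relative error attainable in polynomial time in (1) has order $(1-p)^2(\kappa-1)^2$, unless P = NP. Under this assumption, convergence to critical points cannot be strengthened to arbitrarily accurate global minimization at polynomial cost, either for Lyapunov equations or for a fixed blur.

These are worst-case results, and the constant in the lower bound is small. The hard instances have all their singular values near the threshold, so they do not conflict with the good performance observed on nearly low-rank data. The order of the optimal ratio as $\kappa\to\infty$ is not determined here.

## 7 Appendix

We use the following theorem [6, Theorem 1.1]: over a finitely generated ring with identity, the group generated by the $3\times3$ elementary matrices has Kazhdan's property (T). This means that for each finite generating set there is a constant $c_1$ such that

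$$\|v\|\le c_1\max_g\|gv-v\|\tag{18}$$

for every vector $v$ in every unitary representation without nonzero invariant vectors. The maximum is taken over the generators.

***Proof of Lemma 2.5*** Let $\Gamma$ be this group for the ring $\mathbb F_2[z]$. Write $e_{ij}(f)$ for the elementary matrix with entry $f$ in position $(i,j)$, where $i\ne j$. For distinct $i,j,l$, the group commutator of $e_{il}(f)$ and $e_{lj}(f')$ is $e_{ij}(ff')$. Hence the twelve elements $e_{ij}(1)$ and $e_{ij}(z)$ generate $\Gamma$. They are involutions, since the characteristic is two. The group and its generators do not depend on $\nu$, so $c_1$ is absolute.

There are at least $2^k/(2k)$ irreducible polynomials of degree $k$ over $\mathbb F_2$. Take the least $k$ with $2^k/(2k)\ge\nu$, and find distinct irreducible polynomials $f_1,\dots,f_\nu$ of degree $k$ by enumeration. Let $\Omega_i$ be the projective plane over the field $\mathbb F_2[z]/(f_i)$. It has $d=4^k+2^k+1$ points, and $\nu\le d=O(\nu^2\log^2\nu)$.

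The group $\Gamma$ acts on the disjoint union of the $\Omega_i$. Let $U_1,\dots,U_{12}$ be the permutation matrices of the generators. They are symmetric, and they commute with $\operatorname{diag}(\boldsymbol x)\otimes I_d$ because they preserve each $\Omega_i$.

Elementary matrices generate $\mathrm{SL}_3$ over a field. By the Chinese remainder theorem, $\Gamma$ therefore maps onto $\prod_i\mathrm{SL}_3(\mathbb F_2[z]/(f_i))$. Thus $\Gamma$ is transitive on $\Omega_i\times\Omega_j$ for $i\ne j$ and doubly transitive on each $\Omega_i$. Every matrix commuting with all the $U_j$ consequently has the form

$$\operatorname{diag}(\boldsymbol x)\otimes I_d+L\otimes\boldsymbol 1\boldsymbol 1^\top,\tag{19}$$

where $L$ has order $\nu$ and $\boldsymbol 1\in\mathbb R^d$ is the vector of ones.

Given $S$, let $\bar S$ be the average of its conjugates under the finite group generated by the $U_j$. Then $\|\bar S\|_2\le1$, the matrix $\bar S$ has the form (19), and $S-\bar S$ is orthogonal to all invariant matrices. Applying (18) to the conjugation action on the orthogonal complement of the invariant matrices gives

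$$\|S-\bar S\|_F\le c_1\max_j\|[S,U_j]\|_F .$$

On $\mathbb R^\nu\otimes\boldsymbol 1^\perp$, the matrix $\bar S$ acts as $\operatorname{diag}(\boldsymbol x)\otimes I_d$, so $\boldsymbol x\in[-1,1]^\nu$. The difference $\bar S-\operatorname{diag}(\boldsymbol x)\otimes I_d$ has rank at most $\nu$ and spectral norm at most $2$. Its Frobenius norm is therefore at most $2\sqrt\nu$. □
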